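# A Short Convergence Proof for the Limited Memory BFGS Method for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Li showed that their limited memory BFGS (L-BFGS) projection method converges to a zero of $F:\mathbb R^n\to\mathbb R^n$ whenever $F$ is monotone, is Lipschitz continuous and has a zero. We give a short, self-contained proof of their full theorem. The BFGS update is unchanged when its two vectors are scaled together, and this confines the matrices of the method to a compact set of positive definite matrices. No inverse update formula, trace, determinant or recursive norm estimate is needed.

*Mathematics subject classification:* 90C30, 65K05.

*Key words:* L-BFGS method, Monotone equation, Hyperplane projection, Compactness.

## 1. Introduction

This paper is concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. That is, for some $L>0$,

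$$\langle F(x)-F(y),x-y\rangle\ge 0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad \forall x,y\in\mathbb R^n, \tag{1.2}$$

where the norm is Euclidean. Such equations express, for instance, the optimality conditions of unconstrained convex and convex-concave problems with Lipschitz gradients.

Solodov and Svaiter [9] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Zhou and Li [10] joined this device to the L-BFGS directions of Nocedal [8] and the cautious update of Li and Fukushima [4]. They proved convergence under (1.2) when (1.1) is solvable. Their proof quotes a projection lemma from [9] and uses uniform bounds on the L-BFGS matrices and their inverses, which are stated without proof. It then distinguishes two cases and excludes one by taking limits in a rejected line search test.

Later analyses treat whole classes of directions; see Gonçalves and Menezes [1] and Jin, Wang and Deng [2]. For Lipschitz $F$, a positive lower bound on the steplength is now standard [2, Lemma 4.3], and it makes the case distinction unnecessary. Recently, Kimiaei, Shabani and Breuß [3] used such a bound to obtain convergence and a residual rate for directions on which angle and scaling conditions are enforced.

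The method of [10] enforces no such conditions, so a complete proof along these lines must still bound its matrices. Liu and Nocedal [5] bounded L-BFGS matrices by following traces and determinants through the updates. The shortest earlier route known to us estimates operator norms instead, once for the update and once for its inverse. For bounds of this kind, see Mannel, Aggrawal and Modersitzki [7] and Mannel [6, Lemma 4.1].

Our purpose is to remove these calculations. The bounds follow by compactness from the classical fact that the update preserves positive definiteness, which is already what makes the directions well defined. We have not met this argument in the literature, although it is elementary. For the rest of the proof we use the standard steplength bound and the separation argument of [9], and we prove both in place.

Section 2 recalls the method, Section 3 contains the proof, and Section 4 compares it with the earlier ones.

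## 2. Algorithm

Let $\mathcal P$ be the set of symmetric positive definite $n\times n$ matrices. For $B\in\mathcal P$ and $y^Ts>0$, the BFGS update is

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}. \tag{2.1}$$

In this notation, the method of Zhou and Li reads as follows.

**Algorithm 1** ([10, Algorithm 2]).

**Step 0:** Fix $x_0\in\mathbb R^n$, an integer $m\ge1$, and numbers $\beta,\sigma\in(0,1)$ and $\epsilon>0$. Put $B_0=I$ and $k=0$.

**Step 1:** Solve

$$B_kd_k=-F(x_k). \tag{2.2}$$

If $d_k=0$, terminate.

**Step 2:** Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2, \tag{2.3}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 3:** Put

$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad \lambda_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{2.4}$$

**Step 4:** Put $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Select any $\min\{k+1,m\}$ indices from $\{0,\dots,k\}$. Starting with $B=I$, run through the selected indices $j$ in increasing order, replacing $B$ by $U(B,s_j,y_j)$ whenever $y_j^Ts_j/\|s_j\|^2\ge\epsilon$. Call the result $B_{k+1}$, increase $k$ by one, and return to Step 1.

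**Remarks.**

(i) Call a pair $(s,y)$ *admissible* if

$$s\ne0,\qquad y^Ts\ge\epsilon\|s\|^2,\qquad \|y\|\le L\|s\|.$$

By (1.2), every pair that passes the test in Step 4 is admissible. Thus $B_k$ arises from $I$ by at most $m$ updates with admissible pairs. We use nothing else about Step 4.

(ii) We do not assume that the line search terminates or that the denominators are nonzero. Both facts are proved below.

## 3. Convergence Property

We first bound all the matrices that Step 4 could produce.

**Lemma 3.1.** *Given $n,m,\epsilon$ and $L$, there are constants $a,b>0$ such that every matrix $B$ obtained from $I$ by at most $m$ updates (2.1) with admissible pairs lies in $\mathcal P$ and satisfies*

$$v^TBv\ge a\|v\|^2,\qquad \|Bv\|\le b\|v\|,\qquad\forall v\in\mathbb R^n. \tag{3.1}$$

*Proof.* Dividing both $s$ and $y$ by $\|s\|$ does not change (2.1). We may therefore take all pairs from the compact set

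$$K=\{(s,y):\ \|s\|=1,\ y^Ts\ge\epsilon,\ \|y\|\le L\}.$$

For $B\in\mathcal P$, $(s,y)\in K$ and $v\neq0$,

$$v^TU(B,s,y)v=\Big(v^TBv-\frac{(s^TBv)^2}{s^TBs}\Big)+\frac{(y^Tv)^2}{y^Ts}>0.$$

Indeed, by the Cauchy–Schwarz inequality the first term is nonnegative, and it vanishes only if $v$ is a multiple of $s$, in which case the second term is positive. So $U$ maps $\mathcal P\times K$ into $\mathcal P$. It is continuous there, since its denominators are positive.

Continuous images of compact sets are compact. Hence the sets

$$\mathcal C_0=\{I\},\qquad \mathcal C_{j+1}=\mathcal C_j\cup U(\mathcal C_j\times K)$$

are compact subsets of $\mathcal P$, and $\mathcal C_m$ contains every matrix in question. Take $a=\min v^TBv>0$ and $b=\max\|Bv\|$, both over $B\in\mathcal C_m$ and $\|v\|=1$. $\square$

We can now prove [10, Theorem 3.2].

**Theorem 3.2.** *Let $F$ satisfy (1.2), and let (1.1) have a solution. Then Algorithm 1 is well defined, and for every solution $\bar x$ its iterates obey*

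$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2. \tag{3.2}$$

*They are therefore bounded. Either the algorithm terminates at a solution, or it produces an infinite sequence for which $\|x_{k+1}-x_k\|\to0$ and which converges to a solution.*

*Proof.* Suppose that iteration $k$ has been reached. By Remark (i) of Section 2, $B_k$ satisfies (3.1). So $d_k$ exists, and $d_k=0$ exactly when $x_k$ is a solution.

Let $d_k\ne0$. For $t>0$, (2.2) and the Lipschitz condition give

$$-\langle F(x_k+td_k),d_k\rangle\ \ge\ d_k^TB_kd_k-Lt\|d_k\|^2\ \ge\ (a-Lt)\|d_k\|^2 .$$

Thus every positive $t\le a/(L+\sigma)$ passes the test (2.3), and the line search ends with

$$1\ge\alpha_k\ge\tau:=\min\{1,\ \beta a/(L+\sigma)\}.$$

Consequently,

$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\tau^2\|d_k\|^2>0,\qquad \|F(z_k)\|\le\|F(x_k)\|+L\|d_k\|\le(b+L)\|d_k\|.$$

Hence $F(z_k)\neq0$ and $\lambda_k>0$. Dividing the first estimate by the second gives

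$$\|x_{k+1}-x_k\|\ge c\|d_k\|,\qquad c:=\frac{\sigma\tau^2}{b+L}. \tag{3.3}$$

In particular $s_k\ne0$. By induction on $k$, every step of the algorithm is well defined.

Let $\bar x$ be a solution. By (2.4), $\langle F(z_k),x_{k+1}-z_k\rangle=0$, so monotonicity yields

$$\langle x_k-x_{k+1},\,x_{k+1}-\bar x\rangle=\lambda_k\langle F(z_k)-F(\bar x),\,z_k-\bar x\rangle\ge0 .$$

Expanding $\|(x_k-x_{k+1})+(x_{k+1}-\bar x)\|^2$ now gives (3.2), and with it boundedness.

If the sequence is infinite, summing (3.2) shows that $\|x_{k+1}-x_k\|\to0$. By (3.3), $\|F(x_k)\|\le b\|d_k\|\to0$. The bounded sequence $\{x_k\}$ has an accumulation point $\hat x$, which is a solution by continuity. By (3.2) with $\bar x=\hat x$, the numbers $\|x_k-\hat x\|$ are nonincreasing. Since a subsequence of them tends to zero, $x_k\to\hat x$. $\square$

**Remarks.**

(i) Under the hypotheses of the theorem, (3.2) and (3.3) also give

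$$\sum_k\|F(x_k)\|^2\le (b/c)^2\|x_0-\bar x\|^2 .$$

Hence $\min_{j\le k}\|F(x_j)\|=O(k^{-1/2})$, which is the order obtained in [3] for safeguarded directions.

(ii) We used only three properties of $U$ for $B\in\mathcal P$ and $y^Ts>0$: it is continuous, it takes values in $\mathcal P$, and it is invariant under a common positive scaling of $s$ and $y$. The lemma and the theorem therefore hold for any update with these properties, such as the DFP update.

## 4. Conclusions

We have proved the theorem of Zhou and Li with its original hypotheses, for every memory length and every choice of stored pairs. Compared with [10], the proof needs no quoted lemma, no separate boundedness argument for $d_k$, $z_k$ and $F(z_k)$, no case distinction on $\liminf\|d_k\|$, and no argument by contradiction. Compared with a proof assembled from later steplength and matrix estimates, it dispenses with the inverse update formula and with all estimates of how an update changes a norm, trace or determinant.

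The price is that the constants $a$ and $b$ are not explicit. They do not appear in the theorem, and explicit values can be obtained from [6, Lemma 4.1] when they are wanted.
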